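# An Entropic Lyapunov Theory for the Minimax Sample Complexity of Markovian Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy evaluations are needed to find the fixed point of a contraction when the noise is Markovian and each sample can be used at only one point. Let $d\ge2$ be the dimension, $\beta$ the contraction factor, $H=1/(1-\beta)$ the horizon, $\tau$ the mixing time, and $\sigma$ the noise level. For an arbitrary norm, the generalized Moreau envelope gives a sample complexity of $\tilde O(\sigma^2d\,\tau H^3/\epsilon^2)$. We show that, for small $\epsilon$, the minimax sample complexity in the worst case over norms is
$$\Theta\big(\sigma^2d\,H^2(\tau+\log H)/\epsilon^2\big),$$
with universal constants. Thus nonsmoothness of the norm costs a logarithm of the horizon, and this logarithm adds to the mixing time. We also find the exact order for every $\ell_p$-norm with $1\le p\le2$. The upper bounds use a new Lyapunov function, built from weights on candidate fixed points, whose drift involves an exact subgradient of the norm. The lower bound hides a noisy binary search inside a contraction.

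**Keywords:** Markovian stochastic approximation • minimax sample complexity • Lyapunov drift method • geometric median • nonsmooth norms

## 1. Introduction

Many models in operations research are solved by computing the fixed point of a contraction, and the relevant norm is often not Euclidean. Bellman operators contract in the $\ell_\infty$-norm. The traffic equations of a queueing network with overloaded stations (Goodman and Massey 1984) contract in the $\ell_1$-norm when every station has a positive exit probability.

Often the operator $\bar F$ can only be simulated. In round $k$, one chooses a point $x_k\in\mathbb R^d$ and observes
$$O_k=F(x_k,Y_k)+w_k,\tag{1}$$
where $\{Y_k\}$ is a Markov chain, $\bar F$ is the stationary mean of $F(\cdot,Y_k)$, and $\{w_k\}$ is a martingale difference sequence. The standard method is the stochastic approximation (SA) recursion
$$x_{k+1}=x_k+\alpha_k(O_k-x_k).\tag{2}$$

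Chen, Maguluri, Shakkottai, and Shanmugam (2024), henceforth CMSS, analyze (2) in an arbitrary norm by smoothing that norm with a generalized Moreau envelope. With the Euclidean smoothing norm supplied by John's theorem, their Theorem 1 gives mean-square error $\epsilon^2$ after $\tilde O(\sigma^2d\,\tau H^3/\epsilon^2)$ rounds.

The factor $\sigma^2d\,\tau H^2/\epsilon^2$ is already needed for affine maps in the $\ell_1$-norm, where the problem reduces to estimating a mean. The remaining factor $H$ is the curvature of the envelope. This raises the question of what an arbitrary norm really costs when the evaluation points may be chosen freely.

### 1.1. Main Contributions

**1.1.1. Arbitrary Norms.** For every norm on $\mathbb R^d$, we give an algorithm whose sample complexity has leading term $O(\sigma^2dH^2(\tau+\log H)/\epsilon^2)$ (Theorem 1). The product $\tau H$ is replaced by the sum $\tau+\log H$. To our knowledge, no earlier bound for model (1) in an arbitrary norm is both linear in $d$ and subcubic in $H$.

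**1.1.2. The $\ell_p$-Norms.** For $1\le p\le2$, a second algorithm has leading term
$$O\left(\frac{\sigma^2d^{2/p-1}H^2}{\epsilon^2}\Big(\tau+\min\Big\{\log H,\frac p{p-1}\Big\}\Big)\right).\tag{3}$$
It runs an SA recursion but evaluates the operator at a slightly displaced point. Its memory is polynomial in $d$ and $H$.

**1.1.3. Matching Lower Bounds.** No algorithm improves on (3) by more than a universal constant (Theorem 2). Hence $\ell_1$ is, up to such a constant, the hardest norm in every dimension $d\ge2$. In particular, the Euclidean order $H^2/\epsilon^2$ is unattainable for general norms, even in the plane.

### 1.2. Summary of Our Technical Approach

**1.2.1. Discretizing the Fixed Point.** A smoothed norm retains a negative drift when it is within a factor $1+O(1/H)$ of the original. Rounding a corner this finely creates curvature of order $H$. We leave the norm unchanged and approximate the fixed point $x^*$ to relative accuracy $1/H$. This costs only $\log H$ per dimension.

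Keep a distribution $\nu$ on a net of candidates $\zeta$, and evaluate the operator at a geometric median $x$ of $\nu$. Given an estimate $G$ of $\bar F(x)-x$, multiply the weight of $\zeta$ by roughly $1+\eta\langle j(\zeta),G\rangle$, where $j(\zeta)$ is a subgradient of the norm at $\zeta-x$. The optimality condition for the median is $\sum_\zeta\nu(\zeta)j(\zeta)=0$, so the total weight is unchanged to first order. By contraction, a candidate $z$ close to $x^*$ gains weight at rate about $\eta\|x-x^*\|/H$. Therefore $\log(1/\nu(z))$ is a Lyapunov function, and its initial value is $O(d\log H)$.

**1.2.2. Paying for Mixing at One Point.** We estimate $\bar F$ accurately at a single anchor. We then measure differences from the anchor by switching at random between the anchor and the point of interest. Random switching turns the noise common to both points into a martingale difference. The remaining Markovian noise is proportional to the distance between the points and does not enter the leading term.

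### 1.3. Related Literature

Finite-sample bounds for (2) under non-Euclidean contractions appear in Wainwright (2019), Qu and Wierman (2020), CMSS, and Chandak (2026). See Chen and Maguluri (2026) for a survey. Nonsmooth operators are known to slow this recursion (Li et al. 2024, Zhang et al. 2024). Bravo and Contreras (2024) obtain order $H^3/\epsilon^2$ in general norms with a minibatch Halpern iteration. Shehu (2026) studies oracle complexity for contractions and proves a two-point lower bound using affine instances. The variance-reduced methods of Mou et al. (2022) and Diakonikolas (2026) evaluate one sample at several points, which (1) does not allow.

With exact evaluations, candidate elimination finds fixed points in polynomially many queries in $\ell_\infty$ (Chen, Li, and Yannakakis 2024) and in $\tilde O(d^2)$ queries in $\ell_p$ (Haslebacher et al. 2025). Averaging each such query to accuracy $\epsilon/H$ would multiply the cost of mean estimation by the number of queries. Our bounds avoid this loss.

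Our proofs borrow several ideas.

- Querying the median of a weight distribution is probabilistic bisection in one dimension (Horstein 1963, Burnashev and Zigangirov 1974).
- Choosing an action that cancels the first-order change of a potential is the principle of defensive forecasting (Vovk et al. 2005).
- The quadratic weight update follows Catoni (2012), and the tree of weights follows Cesa-Bianchi et al. (2017).
- Anchors are standard in variance reduction. Randomized queries are used against dependent noise in derivative-free optimization (Polyak and Tsybakov 1990), where an additive mixing time has also been observed (Prokhorov et al. 2026).
- The confidence amplification is due to Nemirovski and Yudin (1983), and lower bounds based on lazy chains appear in Nagaraj et al. (2020).

## 2. Finite-Sample Analysis with an Entropic Lyapunov Function

We first specify the model. In round $k$, an algorithm draws fresh randomness $U_k$, chooses $x_k$ using its randomness and past observations, and receives (1). Let $\mathcal F_k$ be generated by $\{(U_i,Y_i,w_i)\}_{i<k}$, and let $\mathcal F_k^+$ be generated by $\mathcal F_k$ and $U_k$. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

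**Assumption 1 (Mixing).** *Given $\mathcal F_k^+$, the state $Y_k$ has law $P(Y_{k-1},\cdot)$ for $k\ge1$. Here $P$ is a finite transition matrix with a stationary distribution $\mu$, and $\max_y\|P^\tau(y,\cdot)-\mu\|_{TV}\le1/4$ for an integer $\tau\ge1$.*

**Assumption 2 (Contraction).** *The map $\bar F=\mathbb E_{Y\sim\mu}F(\cdot,Y)$ is a $\beta$-contraction in $\|\cdot\|$, where $\beta\in(0,1)$. Its fixed point satisfies $\|x^*\|\le R$.*

**Assumption 3 (Lipschitz Continuity).** *For every $y$, the map $F(\cdot,y)$ is $A$-Lipschitz, where $A\ge1$, and $\|F(x^*,y)-x^*\|\le\sigma$.*

**Assumption 4 (Martingale Difference Noise).** *We have $\mathbb E[w_k\mid\mathcal F_k^+]=0$ and $\|w_k\|\le\sigma+A\|x_k-x^*\|$.*

These are the assumptions of CMSS, centered at $x^*$ and stated for general algorithms. Their constant $c_2$ can serve as $\sigma^2$. Our algorithms know the norm and $(\beta,\tau,\sigma,A,R)$.

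We treat two cases together. In **Case G**, the norm is arbitrary and we set $p=1$. In **Case P**, the norm is $\|\cdot\|_p$ with $1\le p\le2$. In both cases, let
$$D=d^{2/p-1},\qquad q=\frac p{p-1}\in[2,\infty],\qquad\Lambda=\min\{\log(eH),q\}.$$

Call a seminorm $|\cdot|$ *admissible* if it comes from a positive semidefinite bilinear form and $|\cdot|\le\|\cdot\|$. For example, $|\langle j,\cdot\rangle|$ is admissible when $\|j\|_*\le1$. There is an admissible norm with
$$\|\cdot\|\le\sqrt D\,|\cdot|.\tag{4}$$
In Case G this is John's theorem, and in Case P we take $\|\cdot\|_2$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal, and we use the convention $0^0=1$.

### 2.1. Construction of the Algorithm

The basic unit is a *run*. Given a center $c$ and a radius $r$ with $\|x^*-c\|\le r$, a run tries to locate $x^*$ within distance $r/6$. We describe it in the coordinates $(x-c)/r$, in which $\|x^*\|\le1$ and the noise level is $\sigma_r=\sigma/r$. Probabilities for a run are conditional on the history before it. Set
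$$\kappa=10^{-4},\qquad N=\lceil H/\kappa\rceil,\qquad B=605^2.$$

**2.1.1. Anchors and Probes.** A run first queries $0$ for $n_0$ rounds. The average $\hat F$ of these observations is the *anchor*. It is *good* if $\|\hat F-\bar F(0)\|\le1/(2N)$.

A *probe* at $x$ discards $n_1$ rounds. In each of the next $n_2$ rounds, it draws a fair sign $\xi_k$, and queries $x$ if $\xi_k=1$ and $0$ otherwise. It returns
$$G=\hat F-x+\frac2{n_2}\sum_k\xi_kO_k.$$

**Proposition 1.** *There are choices $n_0=O(\tau DH^2(\sigma_r^2+A^2))$ and $n_1+n_2=O(\sigma_r^2+\tau A^2+\tau\log(eH))$ with the following properties.*

*(1) The anchor is good with probability at least $0.99$.*

*(2) Suppose that the anchor is good and $\|x\|\le301$. Conditionally on the history before the probe, for every admissible seminorm,*
$$\|\mathbb EG-(\bar F(x)-x)\|\le1/N,\qquad\mathbb E|G|^2\le B.$$

A run probes points $X_0,\dots,X_{T-1}$, obtains $G_0,\dots,G_{T-1}$, and returns $\bar X=T^{-1}\sum_tX_t$. The points are selected by one of two rules. Each rule specifies a number $\lambda=O(\Lambda)$, and we set
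$$\Gamma=17BD\lambda,\qquad\alpha=\frac\kappa{H\Gamma},\qquad\eta=\alpha d\lambda,\qquad T=\Big\lceil\frac H{\kappa\alpha}\Big\rceil=O(D\Lambda H^2).$$
Ties in the choices below are resolved measurably.

**2.1.2. The Median Rule (Case G).** Let $\mathcal Z$ be a $(1/N)$-net of the unit ball, contained in the ball, with at most $(3N)^d$ points. Let $\lambda=\log(3N)$, and let $\nu_0$ be uniform on $\mathcal Z$.

At step $t$, choose $X_t$ to minimize $\sum_\zeta\nu_t(\zeta)\|\zeta-x\|$ over $x\in\mathbb R^d$. Comparison with $x=0$ gives $\|X_t\|\le2$. By the sum rule for subdifferentials, there are vectors
$$j_t(\zeta)\in\partial\|\cdot\|(\zeta-X_t)\quad\text{with}\quad\sum_\zeta\nu_t(\zeta)j_t(\zeta)=0.\tag{5}$$
After the probe, put $u(\zeta)=\eta\langle j_t(\zeta),G_t\rangle$ and update
$$\nu_{t+1}(\zeta)\propto\nu_t(\zeta)\big(1+u(\zeta)+u(\zeta)^2/2\big).$$

**2.1.3. The Dithering Rule (Case P).** Define
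$$a=d^{-1/p},\qquad\psi(s)=\frac{|s|^p}p,\qquad m(s)=\frac1{2a}\int_{-a}^a\psi(s+u)\,du.$$
Let $b=\min\{N,\lceil2^{q-1}\rceil\}$ and $\lambda=\log b$. Let $J$ be the least integer with $b^J\ge N$.

Each coordinate has its own copy of the following tree. The root has depth $0$, and its children are the intervals $[la,(l+1)a)$ for integers $|l|\le d$. Every interval of depth $1,\dots,J$ is split into $b$ equal children. The leaves have length at most $a/N$, and we identify them with their left endpoints.

Each internal node $v$ carries a distribution $Q(\cdot\mid v)$ on its children. Initially this is proportional to $2^{-|l|}$ at the root and uniform elsewhere. Descending from the root according to $Q$ gives a distribution $\nu$ on the leaves.

Start from $\theta_0=0$. At step $t$, for each coordinate $i$, choose $X_{t,i}\in[\theta_{t,i}-a,\theta_{t,i}+a]$ and subgradients $\phi_i(\zeta)\in\partial\psi(\zeta-X_{t,i})$ such that
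$$\sum_\zeta\nu(\zeta)\rho_i(\zeta)=0,\qquad\text{where }\rho_i(\zeta)=\phi_i(\zeta)-m'(\zeta-\theta_{t,i}).\tag{6}$$
Such a choice exists. Indeed, for the convex function $\Psi(x)=\sum_\zeta\nu(\zeta)\psi(\zeta-x)$, condition (6) asks for a subgradient equal to the slope of $\Psi$ across $[\theta_{t,i}-a,\theta_{t,i}+a]$. The mean value theorem provides one.

Let $\bar\rho_i(v)$ be the conditional $\nu$-mean of $\rho_i$ over the leaves below $v$. After the probe, update
$$\theta_{t+1}=\theta_t+\alpha G_t,\qquad Q^{\rm new}(v'\mid v)\propto Q(v'\mid v)\exp\big(2^\ell\eta\,\bar\rho_i(v')G_{t,i}\big)$$
at every internal node $v$ of tree $i$, where $\ell$ is the depth of $v$. If $\|\theta_{t+1}\|>300$, the run aborts and returns $0$. Since $\|X_t-\theta_t\|\le1$, every probe satisfies $\|X_t\|\le301$.

### 2.2. A One-Step Drift Inequality

Both rules behave as if $\|\cdot\|^p/p$ had curvature $O(D\Lambda)$. Write $\mathbb E_t$ for the expectation given the history before probe $t$.

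**Proposition 2.** *Suppose that the anchor is good. For either rule, there are a point $z$ with $\|z-x^*\|\le1/N$ and a nonnegative adapted process $\{V_t\}$ with $V_0\le10$ such that, at every step of the run,*
$$\mathbb E_tV_{t+1}\le V_t-\alpha\langle j_t,\mathbb E_tG_t\rangle+\Gamma\alpha^2,\tag{7}$$
*where $j_t$ is a subgradient of $\|\cdot\|^p/p$ at $z-X_t$. In Case P, also $V_t\ge\|z-\theta_t\|^p/p$.*

### 2.3. Finite-Sample Analysis

The full algorithm starts with center $0$ and performs epochs $i=L,L-1,\dots,1$, where $L=\lceil\log_2(3R/\epsilon)\rceil$. Epoch $i$ consists of $24i$ runs with the current center and radius $r_i=2^i\epsilon/3$.

At the end of the epoch, select an output that lies within $r_i/3$ of more than half of the outputs. Move the center to it, provided that it exists and lies within $2r_i$ of the old center. Otherwise keep the old center. The final center is $\hat x$.

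**Theorem 1.** *Suppose that Assumptions 1–4 hold and $0<\epsilon\le R$. In Cases G and P, we have $\mathbb E\|\hat x-x^*\|^2\le\epsilon^2$, and the number of observations is at most*
$$O\left(\frac{\sigma^2DH^2(\tau+\Lambda)}{\epsilon^2}\right)+O\left(\tau D\Lambda H^2\big(A^2+\log(eH)\big)\log^2\frac{eR}\epsilon\right).$$

The first term is the statistical cost. The second is the cost of removing the initial error, and it is the only term that depends on $A$ or $R$.

**Remark 1.** The median rule stores exponentially many weights, so in Case G the theorem concerns sample complexity only. The dithering rule stores $O(d^2H^2)$ weights and solves $d$ scalar convex problems per probe. We have not optimized the numerical constants.

### 2.4. Proof of Theorem 1

We prove the two propositions, deduce that a run succeeds with probability at least $3/4$, and then combine the epochs.

**2.4.1. Handling the Markovian Noise.** We prove Proposition 1. Let $g$ be a function of the state, fixed at the start of a block of $n$ rounds, with $\mathbb E_\mu g=0$ and $\|g\|\le s$. Assumption 1 implies $\|P^l(y,\cdot)-\mu\|_{TV}\le2^{-\lfloor l/\tau\rfloor}$ (Levin and Peres 2017, Section 4.5). Hence, for $k$ in the block,
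$$\|\mathbb E[g(Y_{k+l})\mid\mathcal F_{k+1}]\|\le2s\,2^{-\lfloor l/\tau\rfloor}.\tag{8}$$
For any admissible seminorm, expanding the square gives
$$\mathbb E\Big|\frac1n\sum_kg(Y_k)\Big|^2\le\frac2n\sum_{l\ge0}2s^2\,2^{-\lfloor l/\tau\rfloor}=\frac{8\tau s^2}n.\tag{9}$$
For martingale differences of norm at most $s$, the corresponding bound is $s^2/n$.

For the anchor, take $g=F(0,\cdot)-\bar F(0)$. Then $\|g\|\le2(\sigma_r+A)$ and $\|w_k\|\le\sigma_r+A$. By (4) and (9),
$$\mathbb E\|\hat F-\bar F(0)\|^2\le49D\tau(\sigma_r+A)^2/n_0.$$
Markov's inequality proves part (1).

For a probe, take $g=F(x,\cdot)-F(0,\cdot)-\bar F(x)+\bar F(0)$. Assumption 3 gives $\|g\|\le602A$, a bound that does not involve $\sigma_r$. Checking both values of $\xi_k$ shows that
$$2\xi_kO_k=F(x,Y_k)-F(0,Y_k)+\Delta_k,\qquad\Delta_k=\xi_k\big(F(x,Y_k)+F(0,Y_k)+2w_k\big).$$
The conditional law of $Y_k$ does not depend on $\xi_k$, and $w_k$ is centered given $\mathcal F_k^+$. Thus $\mathbb E[\Delta_k\mid\mathcal F_k]=0$. Also $\|\Delta_k\|=O(\sigma_r+A)$. We have
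$$G-(\bar F(x)-x)=\big(\hat F-\bar F(0)\big)+\frac1{n_2}\sum_k\big(g(Y_k)+\Delta_k\big).$$

Take $n_1=\tau\lceil\log_2(2408AN)\rceil$. By (8), the mean of the last term has norm at most $1/(2N)$, which proves the bias bound. By (9), some $n_2=O(\sigma_r^2+\tau A^2)$ makes the root mean square of that term at most $1/2$ in every admissible seminorm. Finally, $\|\bar F(x)-x\|\le2\|x-x^*\|\le604$, so $\mathbb E|G|^2\le605^2$. $\square$

**2.4.2. The Drift of the Median Rule.** We prove Proposition 2 in Case G. Choose $z\in\mathcal Z$ within $1/N$ of $x^*$, and set
$$V_t=\frac1{d\lambda}\log\frac1{\nu_t(z)},\qquad j_t=j_t(z).$$
Then $V_0\le1$. Since $(1+u+u^2/2)(1-u+u^2/2)=1+u^4/4\ge1$, every real $u$ satisfies
$$\log(1+u+u^2/2)\ge-\log(1-u+u^2/2)\ge u-u^2/2.$$
By (5), the normalizing constant of the update is $1+\frac12\sum_\zeta\nu_t(\zeta)u(\zeta)^2$. Therefore
$$d\lambda\,(V_{t+1}-V_t)\le-u(z)+\frac12u(z)^2+\frac12\sum_\zeta\nu_t(\zeta)u(\zeta)^2.$$
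Proposition 1 gives $\mathbb E_tu(\zeta)^2\le\eta^2B$ for every $\zeta$. Substituting $\eta=\alpha d\lambda$ and $D=d$ proves (7). $\square$

**2.4.3. The Drift of the Dithering Rule.** We prove Proposition 2 in Case P. Let $z_i$ be the leaf whose interval contains $x_i^*$, so that $\|z-x^*\|\le1/N$. Let $v_0,\dots,v_{J+1}$ be the path from the root to $z_i$. Define
$$\Phi_i=\sum_{\ell=0}^J2^{-\ell}\log\frac1{Q(v_{\ell+1}\mid v_\ell)},\qquad V_t=\sum_im(z_i-\theta_{t,i})+\frac1{d\lambda}\sum_i\Phi_i,$$
using the weights at step $t$. Jensen's inequality gives $m\ge\psi$, and hence $V_t\ge\|z-\theta_t\|^p/p$.

At $t=0$, the first sum is at most $(\|z\|+1)^p/p\le4.5$. The depth-one interval containing $x_i^*$ has index $|l_i|\le|x_i^*|/a+1$, and $\|x^*\|_1/a\le d$. Consequently,
$$\sum_i\Phi_i\le d\log3+2d\log2+d\lambda\le5d\lambda,$$
where we used $\lambda\ge\log2$. This proves $V_0\le10$.

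Any subgradients of $\psi$ at $s$ and $s'$ differ by at most $2(|s-s'|/2)^{p-1}$. For $p>1$, this follows from the concavity and subadditivity of $s^{p-1}$ on $[0,\infty)$, and for $p=1$ it is immediate. Since $m'$ is an average of subgradients, we obtain
$$m''\le a^{p-2}=D\ \text{ a.e.},\qquad|\rho_i(\zeta)|\le2a^{p-1},\qquad|\rho_i(\zeta)-\rho_i(\zeta')|\le4|\zeta-\zeta'|^{p-1}.\tag{10}$$

Below an internal node of depth $\ell$, the values of $\rho_i$ lie in an interval of length at most $8\cdot2^{-\ell}a^{p-1}$. For $\ell\le1$, this follows from the second bound in (10). For $\ell\ge2$, we have $J\ge2$, so $b<N$ and $b^{p-1}\ge2$. The node has length $ab^{-(\ell-1)}$, and the third bound applies.

Hoeffding's lemma states that $\log\mathbb Ee^W\le\mathbb EW+w^2/8$ when $W$ lies in an interval of length $w$. Applying it to the normalizing constant at $v_\ell$ gives
$$2^{-\ell}\log\frac{Q(v_{\ell+1}\mid v_\ell)}{Q^{\rm new}(v_{\ell+1}\mid v_\ell)}\le-\eta\big(\bar\rho_i(v_{\ell+1})-\bar\rho_i(v_\ell)\big)G_{t,i}+8\cdot2^{-\ell}\eta^2a^{2p-2}G_{t,i}^2.$$
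The linear terms telescope over $\ell$, and $\bar\rho_i(v_0)=0$ by (6). Thus
$$\Phi_i^{\rm new}-\Phi_i\le-\eta\rho_i(z_i)G_{t,i}+16\eta^2a^{2p-2}G_{t,i}^2.$$
The first bound in (10) gives
$$m(z_i-\theta_{t+1,i})-m(z_i-\theta_{t,i})\le-\alpha m'(z_i-\theta_{t,i})G_{t,i}+\tfrac12D\alpha^2G_{t,i}^2.$$
Now use $m'(z_i-\theta_{t,i})+\rho_i(z_i)=\phi_i(z_i)$, $\eta=\alpha d\lambda$, and $da^{2p-2}=D$. With $j_t=(\phi_i(z_i))_{i\le d}$, the last two displays yield
$$V_{t+1}\le V_t-\alpha\langle j_t,G_t\rangle+17D\lambda\alpha^2\|G_t\|_2^2.$$
The Euclidean norm is admissible, so Proposition 1 gives (7). $\square$

**2.4.4. From the Drift to a Successful Run.** Suppose that the anchor is good, and let $e_t=\|z-X_t\|$. The subgradient in Proposition 2 satisfies $\langle j_t,z-X_t\rangle=e_t^p$ and $\|j_t\|_*\le e_t^{p-1}$. Contraction gives $\|\bar F(X_t)-z\|\le\beta e_t+2/N$. Including the bias of the probe, we obtain
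$$\langle j_t,\mathbb E_tG_t\rangle\ge e_t^{p-1}\Big(\frac{e_t}H-\frac3N\Big)\ge\frac1H\Big(\frac{e_t^p}2-3\kappa\Big),$$
where the last step uses $e_t^{p-1}\le1+e_t^p$. Since $\Gamma\alpha=\kappa/H$, inequality (7) becomes
$$\mathbb E_tV_{t+1}\le V_t-\frac\alpha{2H}e_t^p+\frac{4\kappa\alpha}H.$$
Let $S\le T$ be the number of probes made. Summing up to this stopping time, and using $T\le2H/(\kappa\alpha)$, gives
$$\mathbb EV_S+\frac\alpha{2H}\,\mathbb E\sum_{t<S}e_t^p\le18.$$

If the run aborts, then $V_S\ge298^p/p\ge298$. This has probability at most $18/298$. By convexity,
$$\mathbb E\big[\|\bar X-z\|^p;\ \text{no abort}\big]\le\frac{36H}{\alpha T}\le36\kappa.$$
Hence the probability of completing the run with $\|\bar X-z\|>1/7$ is at most $49\cdot36\kappa=0.1764$. Adding the probability $0.01$ of a bad anchor gives a total below $1/4$. Since $1/7+1/N\le1/6$, a run returns a point within $r/6$ of $x^*$, in the original coordinates, with probability at least $3/4$.

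### 2.5. Combining the Epochs

Suppose that the center is within $r_i$ of $x^*$ at the start of epoch $i$. By the Azuma–Hoeffding inequality, more than half of the $24i$ runs succeed with probability at least $1-e^{-3i}$.

On this event, every successful output qualifies for selection, and every qualifying output is within $r_i/3$ of a successful one. The selected point is therefore within $r_i/2=r_{i-1}$ of $x^*$, and it is accepted.

If no epoch fails, the final error is at most $r_0=\epsilon/3$. If the first failure occurs in epoch $i$, the final error is at most $r_i+2\sum_{l=1}^ir_l\le5r_i$. Therefore
$$\mathbb E\|\hat x-x^*\|^2\le\frac{\epsilon^2}9\Big(1+25\sum_{i\ge1}4^ie^{-3i}\Big)\le\epsilon^2.$$
A run with radius $r$ uses at most
$$n_0+T(n_1+n_2)=O\Big(DH^2\Big[(\tau+\Lambda)\frac{\sigma^2}{r^2}+\tau\Lambda\big(A^2+\log(eH)\big)\Big]\Big)$$
observations. The bounds $\sum_ii4^{-i}=O(1)$ and $\sum_{i\le L}i=O(L^2)$ complete the proof of Theorem 1. $\square$

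## 3. Minimax Lower Bounds

We now show that the leading term in Theorem 1 is tight. The bound below covers all adaptive randomized algorithms, with no restriction on memory, computation, or query locations.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Fix $d\ge2$, $p\in[1,2]$, $\beta\in(0,1)$, $\tau\ge1$, $A\ge1$, and $\sigma,R>0$. For all sufficiently large $k$ and every algorithm using at most $k$ observations, there is an instance satisfying Assumptions 1–4 in $\|\cdot\|_p$ on which*
$$\mathbb E\|\hat x-x^*\|_p^2\ge c_0\,\frac{\sigma^2DH^2(\tau+\Lambda)}k.$$

Let $k^*(\epsilon)$ be the least number of observations with which some algorithm achieves mean-square error at most $\epsilon^2$ on all instances with the given norm and parameters. Theorems 1 and 2 determine its order.

**Corollary 1.** *Let $d\ge2$. For all sufficiently small $\epsilon$, the $\ell_p$-norm with $1\le p\le2$ has*
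$$k^*(\epsilon)=\Theta\big(\sigma^2d^{2/p-1}H^2(\tau+\Lambda)/\epsilon^2\big).$$
*The supremum of $k^*(\epsilon)$ over all norms on $\mathbb R^d$ is $\Theta(\sigma^2dH^2(\tau+\log H)/\epsilon^2)$.*

We prove the two terms of Theorem 2 separately. In each case we draw a random instance, bound the expected $\ell_1$-error, and apply
$$\mathbb E\|\hat x-x^*\|_p^2\ge\frac Dd\big(\mathbb E\|\hat x-x^*\|_1\big)^2.\tag{11}$$
In both constructions $x^*\to0$ as $k\to\infty$, so $\|x^*\|\le R$ for large $k$. We write $\mathbf e_i$ for the standard basis vectors.

### 3.1. The Cost of Mixing

This part is a standard testing argument. Let $\delta^2=\tau d/(18k)$, with $k\ge\tau d$, and draw $s\in\{\pm1\}^d$ uniformly. On the state space $\{\pm\mathbf e_i\}_{i\le d}$, put $\mu_s(\pm\mathbf e_i)=(1\pm\delta s_i)/(2d)$.

Start the chain from $\mu_s$. In each round, redraw the state from $\mu_s$ with probability $\min\{1,2/\tau\}$, and otherwise keep it. Set $F(x,y)=\beta x+\sigma y/2$ and $w_k=0$. Assumptions 1–4 hold, and $x^*=\sigma H\delta s/(2d)$.

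The expected number of draws is at most $3k/\tau$. For sign vectors that differ in one coordinate, the Kullback–Leibler (KL) divergence per draw is
$$\frac\delta d\log\frac{1+\delta}{1-\delta}\le\frac{3\delta^2}d.$$
Even if all draws and their times are revealed, the total divergence is at most $1/2$. By Pinsker's inequality, $\mathbb P(s_i\hat x_i\le0)\ge1/4$ for every $i$. Thus $\mathbb E\|\hat x-x^*\|_1\ge\sigma H\delta/8$, and (11) gives
$$\mathbb E\|\hat x-x^*\|_p^2\ge\frac{\sigma^2DH^2\tau}{1152\,k}.\tag{12}$$

### 3.2. The Cost of Nonsmoothness

If $H<32$, then $\Lambda\le5\tau$ and (12) suffices. Assume $H\ge32$, and set
$$h=1/H,\qquad\beta_0=1-2h,\qquad n=\big\lfloor\min\{H/16,\,4^q/8\}\big\rfloor.$$
Then $n\ge2$, and $\log n$ is at least a universal multiple of $\Lambda$.

**3.2.1. A Contraction That Hides a Search Problem.** Divide $[0,1]$ into $n$ equal slots. For a slot $l$ with midpoint $c_l$ and a sign $s$, define
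$$\chi(v)=\max\{-1,\min\{1,2n(c_l-v)\}\},\qquad g_{l,s}(u,v)=\big(s(1-|\chi(v)|),\ 4\chi(v)\big).$$
The second coordinate indicates on which side of the slot $v$ lies. The first reveals $s$, but only when $v$ is inside the slot.

**Lemma 1.** *The map $f(x)=\beta_0x+hg_{l,s}(x)$ is a $\beta$-contraction of $(\mathbb R^2,\|\cdot\|_p)$. Its fixed point satisfies $1/4\le su^*\le1/2$ and $0\le v^*\le1$.*

*Proof.* The map is continuous and piecewise affine. Its Jacobian is $\beta_0I$ outside the slot. Inside the slot, it is
$$(\beta_0-8nh)I+8nh\begin{pmatrix}1&\pm1/4\\0&0\end{pmatrix}.$$
The last matrix has operator norm $\|(1,1/4)\|_q\le1+4^{-q}$. Since $8nh\le1/2\le\beta_0$, the Jacobian has norm at most
$$\beta_0+8nh\,4^{-q}\le\beta_0+h=\beta.$$

The fixed-point equations are $v^*=2\chi(v^*)$ and $u^*=s(1-|\chi(v^*)|)/2$. The function $v-2\chi(v)$ changes sign across the slot, so $v^*$ lies in it. Hence $0\le\chi(v^*)\le1/2$, which gives the bounds on $su^*$. $\square$

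Form $\lfloor d/2\rfloor$ pairs of coordinates, and give each pair an independent uniform parameter $(l,s)$. Let $g:\mathbb R^d\to\mathbb R^d$ act as $g_{l,s}$ on each pair and as zero on any remaining coordinate. Put
$$\omega^2=\frac{d\log n}{32k},\qquad r=\frac{\sigma\omega H}{2d},\qquad\bar F(x)=\beta_0x+rh\,g(x/r),$$
with $k$ large enough that $\omega\le1/8$. By Lemma 1, $\bar F$ is a $\beta$-contraction in $\|\cdot\|_p$.

At a query $x$, draw a uniform coordinate $I$ and then a sign $\xi$ with mean $\omega g_I(x/r)$. Return
$$O=\beta_0x+\tfrac\sigma2\,\xi\,\mathbf e_I.$$
The mean of $O$ is $\bar F(x)$, and $\|O-\bar F(x)\|_p\le\sigma$. Assumptions 1–4 therefore hold with a one-state chain and $F=\bar F$.

**3.2.2. Bounding the Information.** Fix one pair and condition on the parameters of all other pairs. We compare three laws of the algorithm's full transcript:

- $\mathbb P_{l,s}$ is the true law.
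- $\mathbb P_l$ is the law when the first coordinate of $g_{l,s}$ is replaced by zero.
- $\mathbb P_0$ is the law when both coordinates are replaced by zero. It does not depend on $l$.

Let $K_l$ count the queries whose second coordinate in this pair, divided by $r$, lies in the interior of slot $l$. Then $\sum_lK_l\le k$.

Under $\mathbb P_0$, each one-round factor of the likelihood ratio $d\mathbb P_l/d\mathbb P_0$ has conditional second moment at most $1+16\omega^2/d$. Hence
$$\mathbb E_0\Big[\Big(\frac{d\mathbb P_l}{d\mathbb P_0}\Big)^2\Big]\le e^{16k\omega^2/d}=\sqrt n.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\frac1n\sum_l\mathbb E_lK_l\le n^{1/4}\Big(\frac1n\sum_l\mathbb E_0K_l^2\Big)^{1/2}\le kn^{-1/4}.$$

The laws $\mathbb P_l$ and $\mathbb P_{l,s}$ differ only in rounds counted by $K_l$, and only when $I$ is the first coordinate of the pair. The divergence from a fair sign to a sign with mean $y$ is $-\frac12\log(1-y^2)\le y^2$ for $|y|\le1/2$. The chain rule gives
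$$\frac1n\sum_l\mathrm{KL}(\mathbb P_l\,\|\,\mathbb P_{l,s})\le\frac{\omega^2}d\,kn^{-1/4}=\frac{\log n}{32\,n^{1/4}}\le\frac1{8e}.$$
By Pinsker's inequality and concavity, the average total variation distance between these laws is below $1/6$.

Let $\hat u$ be the algorithm's estimate of the first coordinate of the pair. Since $\mathbb P_l$ does not depend on $s$, the event $\{s\hat u\le0\}$ has $\mathbb P_l$-probability at least $1/2$ when averaged over $s$. Its average probability under the true law is therefore at least $1/3$. On this event, Lemma 1 shows that the error in that coordinate is at least $r/4$.

There are at least $d/3$ pairs, so $\mathbb E\|\hat x-x^*\|_1\ge dr/36=\sigma\omega H/72$. By (11),
$$\mathbb E\|\hat x-x^*\|_p^2\ge\frac{\sigma^2DH^2\log n}{32\cdot72^2\,k}.$$
Taking the larger of this bound and (12) proves Theorem 2. $\square$

## 4. Applications in Reinforcement Learning

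### 4.1. Contractions in the $\ell_\infty$-Norm

The map $(u,v)\mapsto(u+v,u-v)$ is an isometry from the $\ell_1$-plane onto the $\ell_\infty$-plane. Padding with zero coordinates transfers the planar instances of Section 3 to $(\mathbb R^d,\|\cdot\|_\infty)$. Together with Theorem 1, this gives the following.

**Corollary 2.** *There are universal constants $c_1,C_1>0$ such that, for the $\ell_\infty$-norm in dimension $d\ge2$ and all sufficiently small $\epsilon$,*
$$c_1\le\frac{\epsilon^2k^*(\epsilon)}{\sigma^2H^2(\tau+\log H)}\le C_1d.$$

This settles the joint dependence on the horizon and the mixing time in every fixed dimension. The bound of CMSS for this norm is $\tilde O(\sigma^2\tau H^3\log d/\epsilon^2)$. Up to logarithmic factors, ours is smaller when $H\gg d$, and theirs is smaller when $d\gg H$.

### 4.2. Off-Policy Control

Asynchronous sampling leads to the first of these regimes. Consider a Markov decision process with rewards in $[0,1]$ and discount factor $\gamma$. Suppose that the behavior policy tries every action and induces an irreducible, aperiodic chain. Let $\mathcal K_{\min}$ be the smallest stationary state-action probability, and let $\tau$ be the mixing time of the chain of transitions.

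Proposition 5 of CMSS shows that the sampled Q-learning operator is $2$-Lipschitz in $\|\cdot\|_\infty$. It also shows that the mean operator is a contraction with fixed point $Q^*$ and $H=1/(\mathcal K_{\min}(1-\gamma))$. Here $d=|\mathcal S||\mathcal A|\le1/\mathcal K_{\min}$, and we may take $\sigma=R=1/(1-\gamma)$. Theorem 1 then has leading term
$$O\left(\frac{|\mathcal S||\mathcal A|\,(\tau+\log H)}{\mathcal K_{\min}^2(1-\gamma)^4\epsilon^2}\right).$$
This saves one power of $1/(1-\gamma)$ over Corollary 4 of CMSS, using the same structural properties. Analyses that exploit the Bellman structure remain sharper for this particular problem (Li et al. 2024).

## 5. Conclusion

We have determined the minimax sample complexity of contractive Markovian SA in the worst case over norms, and for each $\ell_p$-norm with $1\le p\le2$. In the worst case, nonsmoothness contributes a term $\log H$ that adds to the mixing time. The upper bounds come from a Lyapunov function that discretizes the fixed point and keeps the exact subgradient of the norm.

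Our results leave open the exact rate for an arbitrary individual norm, and whether the general bound can be attained in polynomial time.
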